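# THE PRICE OF NEGATIVE DEPENDENCE IN OPTIMISTIC PREFERENCE EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimistic preference learner draws two reward functions from its posterior and queries the response with the largest sampled advantage over a reference. In a bounded linear logistic model, a recent analysis gives Bayesian regret $\widetilde O(\sqrt{dT})$ however the draws depend on each other. We determine, up to logarithms, how far this bound can be improved for exact draws, a fixed shortlist of constant size and changing references. Let one sampler receive two Gaussian seeds with correlation $\rho$, and take the worst case over instances and samplers. For log-concave priors and $d\le T$, regret is $\sqrt T$ when $\rho\ge-\sqrt3/2$ and $d^{1/2-\sqrt{1-\rho^2}}\sqrt T$ below that threshold. For arbitrary priors and unrestricted dimension, the threshold moves to independence, and regret is $T^{1/(2+\rho)}$ for $\rho\le0$. In the same setting, the maximum of a fixed number $N\ge2$ of independent draws has regret $T^{N/(N+2)}$. All lower bounds use two responses and a reference schedule fixed in advance.

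## 1 INTRODUCTION

Negative dependence is a standard way to get more from a few random samples. It leaves each sample's law unchanged and discourages the samples from repeating one another. When the samples choose a learner's next query, however, repetition can be useful. A rare hypothesis may be tested only when every sample agrees with it.

Optimistic Learning with Ensembles (OLE) makes this dependence a design choice (Anonymous, 2026). Its Theorem 3.1 gives the same $\widetilde O(\sqrt{dT})$ guarantee for every coupling of two exact posterior draws, at fixed shortlist size. Its Corollary B.5 shows that an antithetic pair beats an independent pair in a two-round example. With a fixed shortlist, Thompson sampling needs no dependence on $d$, so the guarantee might be loose by a factor of $\sqrt d$. We ask *how much negative dependence can optimistic selection tolerate before it must pay for dimension?*

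The answer depends on the reference. Within one draw, the reference shifts all scores equally and does not affect the preferred response. Across draws, it can decide which draw wins. A sequence of uncertain references can therefore keep suppressing the draws that favor an untested response.

We establish **the sharp dimension exponent under log-concave priors**, for exact draws and a fixed shortlist of constant size. The factor $\sqrt d$ can be removed for all samplers precisely when the seed correlation is at least $-\sqrt3/2$. At correlation $-1$, the OLE guarantee is attained up to logarithms. On that same instance, independent draws have regret $\widetilde O(\sqrt T)$. For $d=T$, changing only the coupling turns square-root regret into nearly linear regret.

We also establish **the sharp exponent under arbitrary priors**, for any fixed number of draws with nonpositive seed correlation. In unrestricted dimension, two independent draws retain square-root regret. Any negative correlation, or a third independent draw, raises the worst-case exponent.

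## 2 CORRELATED REWARD DRAWS

### 2.1 Statistical model and objective

We use the OLE model with one fixed shortlist $[K]$. A parameter $\theta^\star$ is drawn from a known prior on a convex body $\Theta\subset\mathbb R^d$. All rewards $r_\theta(y)$ lie in $[0,1]$. At round $t$, a reference $y_t^0$ is chosen using only the history. The gaps

$$g_\theta(a)=r_\theta(a)-r_\theta(y_t^0)=\psi_t(a)^\top\theta$$

are linear, and we assume $\sup\|\psi_t(a)\|_2\sup\|\theta\|_2\le T$. The learner queries $y_t\in[K]$ and observes $b_t\sim\mathrm{Ber}(\sigma(g_{\theta^\star}(y_t)))$, where $\sigma$ is the logistic function. Its regret is

$$R_T=\sum_{t=1}^T\Big[\max_a r_{\theta^\star}(a)-r_{\theta^\star}(y_t)\Big].$$

Expectations include the prior. Write $\Pi=\Pi_{t-1}$ for the current posterior and $V(\theta)=\max_a g_\theta(a)$. A log-concave prior means one with a log-concave density.

### 2.2 Samplers and selection

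A *sampler* is a measurable map that sends a standard Gaussian seed, of finite or countable dimension, to the law $\Pi$. It may depend on the history and current reference. Each round, the learner applies one sampler to fresh jointly Gaussian seeds $\xi_1,\dots,\xi_N$ with $\mathrm{Cov}(\xi_i,\xi_j)=\rho I$ for $i\ne j$. From the resulting draws it selects

$$y_t\in\arg\max_a\max_{i\le N}g_{\theta_i}(a),\tag{1}$$

breaking ties without using $\theta^\star$.

For $N=2$, this is OLE's Algorithm 1. The value $\rho=1$ gives Thompson sampling, and $\rho=0$ gives independent draws. The value $\rho=-1$ covers every coupling, up to the order of the pair. To see this, generate a coupled pair from $|\xi|$ and let the sign of the scalar seed $\xi$ choose its member.

The *quantile sampler* draws $V$ by applying its posterior quantile function to the Gaussian rank of the first seed coordinate. It then draws $\theta$ given $V$ from the other coordinates. At $\rho=-1$, it pairs opposite quantiles of $V$.

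Throughout, $T\ge3$. Constants may depend on $K,N,\rho$, and $\widetilde O$ also hides powers of $\log T$.

## 3 LEARNING GUARANTEES AND MATCHING LOWER BOUNDS

### 3.1 Log-concave priors

Put $\alpha(\rho)=1/2-\sqrt{1-\rho^2}$ for $\rho<-\sqrt3/2$, and $\alpha(\rho)=0$ otherwise.

**Theorem 3.1 (Sharp dimension exponent).** *In the model of Section 2, let $N=2$, fix $\rho\in[-1,1]$, and let $2\le d\le T$. Every log-concave prior and every sampler satisfy*

$$\mathbb ER_T=\widetilde O\big(d^{\alpha(\rho)}\sqrt T\big).$$

*Conversely, there are a product log-concave prior in dimension at most $d$, two responses, a deterministic reference schedule and a sampler for which*

$$\mathbb ER_T\ge c\,d^{\alpha(\rho)}\sqrt T/\log^2d.$$

The upper bound follows a hypothesis of posterior probability $p$ under which the most frequently selected response is suboptimal. Log-concavity prevents that hypothesis from persistently thinning the upper tail of the queried gap. For $-1<\rho<0$, Gaussian isoperimetry then makes it win with probability at least about $p^{1/\sqrt{1-\rho^2}}$. Square-root regret needs a winning probability of about $p^2$, which explains the threshold.

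The lower bound uses a specially designed sampler. The following result shows that the choice of sampler matters.

**Proposition 3.2 (A safe antithetic pair).** *In the model of Section 2 with a log-concave prior, the quantile sampler with $N=2$ and $\rho=-1$ has $\mathbb ER_T=\widetilde O(\sqrt T)$ in every dimension.*

### 3.2 Arbitrary priors

For $N\ge2$ and $-1/(N-1)\le\rho\le0$, put

$$\lambda=1+(N-1)\rho,\qquad\gamma=\frac{N}{N+2\lambda}\in[1/2,1].$$

**Theorem 3.3 (Sharp exponent without log-concavity).** *In the model of Section 2, fix such $N$ and $\rho$. Suppose at most $M$ distinct references are used, where $2\le M\le T$. In every dimension, every prior and every sampler satisfy*

$$\mathbb ER_T=\widetilde O\big(M^{\gamma-1/2}\sqrt T\big).$$

*Conversely, there are a prior in dimension at most $M+1$, two responses and a deterministic schedule of at most $M$ references for which the quantile sampler has*

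$$\mathbb ER_T\ge c\,M^{\gamma-1/2}\sqrt T/\log^{7/2}M.$$

*For $N=2$ and $\rho\ge0$, every prior and every sampler satisfy $\mathbb ER_T=\widetilde O(\sqrt T)$.*

Taking $M=T$ gives these worst-case rates, up to logarithms.

| Seeds | Regret |
|---|---|
| Two, nonnegative correlation | $T^{1/2}$ |
| Two, correlation $\rho<0$ | $T^{1/(2+\rho)}$ |
| $N\ge2$, independent | $T^{N/(N+2)}$ |
| $N\ge2$, summing to zero | $T$ |

The construction gives the reference two possible reward laws, according to which response is better. Their low-order moments agree, so labels barely distinguish them. Their typical values differ enough to decide which draw wins. In particular, the safe pair of Proposition 3.2 can have nearly linear regret once log-concavity is dropped.

## 4 RELATED WORK

The closest work is Anonymous (2026), which supplies the model, the question of coupling and the upper bound at $\rho=-1$. It proves no regret lower bound. Maximum-over-sample selection appears in Janz et al. (2024, Remark 5), and Simchowitz et al. (2021) study multi-sample Thompson sampling under misspecified priors.

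Dimension-free bounds for finite-armed Thompson sampling follow from Russo & Van Roy (2016) and, for nonstationary rewards, Lattimore & Szepesvári (2019). The lower bounds of Chu et al. (2011) and Jin (2026) use changing action sets and apply to every algorithm, so they cannot separate couplings. Hamidi & Bayati (2020) obtain failures of posterior sampling from a mismatched model. Our draws all come from the correct posterior. Qin & Russo (2022) give a related contrast between upper confidence bounds and Thompson sampling under exogenous variation. Coupled simulation noise is studied by Craiu & Meng (2005) and Farell (2026) with variance as the objective.

Our logarithmic potential follows the log-barrier analysis of Bubeck & Sellke (2020). Chebyshev moment matching is a standard lower-bound technique (Wu & Yang, 2019). Appendix A states the other imported tools.

## 5 DISCUSSION AND CONCLUSION

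The OLE guarantee cannot be improved by a polynomial factor uniformly over couplings, even for two fixed responses. Restricting the seed correlation permits exactly the polynomial improvements in Theorems 3.1 and 3.3.

These are worst-case statements, and the instances depend on the horizon. They do not show that the rejection sampler used in OLE's experiments performs badly. For $N>2$, rule (1) differs from OLE's normalized mean-plus-deviation score. We have not optimized logarithms or the dependence on $K$.

## GUIDE TO THE APPENDIX

Appendix A gives the imported results and a Gaussian estimate. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A STATISTICAL AND GAUSSIAN FOUNDATIONS

Let $\bar\Phi$ be the standard Gaussian upper tail. We use $1/6\le\sigma'\le1/4$ on $[-1,1]$, the identity $\sigma(1)/\sigma(-1)=e$, and $\mathrm{kl}(\sigma(a),\sigma(b))\le(a-b)^2/8$. We also use four known results.

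**(F1)** Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. Let $X,X'$ be standard Gaussian scalars with correlation $\varrho$. If $A,A'$ have Gaussian measures $\bar\Phi(x),\bar\Phi(z)$, then $\Pr(\xi\in A,\xi'\in A')\le\Pr(X>x,X'>z)$ (Borell, 1985; Mossel & Neeman, 2015).

**(F2)** If jointly Gaussian standard vectors have joint covariance at least $\lambda I$ with $\lambda>0$, then $\Pr(\xi_i\in A_i\text{ for all }i)\ge\prod_i\Pr(\xi_i\in A_i)^{1/\lambda}$ (Chen et al., 2015, Theorem 1(ii)).

**(F3)** If a probability law on $\mathbb R^t$ is $e^{-\|v\|^2/12}$ times a log-concave measure, every 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-u^2/12}$ (Ledoux, 2001, Chapter 2).

**(F4)** In our model, $\mathbb E\sum_t\mathrm{Var}_{\Pi_{t-1}}(g_\theta(y_t))\le Cd\log T$ (Anonymous, 2026, Lemma B.1). A log-concave variable deviates from its mean by more than $u$ standard deviations with probability at most $e^{1-u}$ (Lovász & Vempala, 2007, Lemma 5.17).

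Facts (F1) and (F2) extend to countable seeds by approximation with cylinder sets.

**Lemma A.1 (Competing Gaussian tails).** *Let $N=2$, $-1<\rho<0$ and $\beta=(1-\rho^2)^{-1/2}$. Let $0<\eta\le1/100$ and $h=\log(1/\eta)$.*

*(i) There is $\epsilon\in[c\eta^\beta/h,1/2]$ such that, for every sampler and all sets with $\Pi(A)\ge\eta\epsilon$ and $\Pi(A')\le\epsilon$,*
$$\Pr(\theta_1\in A,\ \theta_2\notin A')\ge c\eta^\beta/h.$$

*(ii) If $X,X'$ are standard Gaussians with correlation $|\rho|$, then*
$$\Pr\big(\bar\Phi(X)\le\eta\bar\Phi(X')\big)\le C(\eta\sqrt h)^\beta.$$

*Proof.* The density of $(X,X')$ is proportional to $e^{-Q}$, where

$$Q(x,z)=\frac{\beta^2}2(x^2-2|\rho|xz+z^2)=\frac\beta2\Big[x^2-z^2+\big(\sqrt{\beta-1}\,x-\sqrt{\beta+1}\,z\big)^2\Big].$$

For (i), take $x_0=\sqrt{(\beta+1)h}$, $z_0=\sqrt{(\beta-1)h}$ and $\epsilon=\bar\Phi(z_0)$. Since $e^{x^2/2}\bar\Phi(x)$ decreases, $\bar\Phi(x_0)\le\eta\epsilon$. Applying (F1) to $(\xi_1,-\xi_2)$ bounds the required probability below by $\Pr(X>x_0,X'\le z_0)$. We have $Q(x_0,z_0)=\beta h$, and $Q$ changes by $O(1)$ on an adjacent square of side $h^{-1/2}$. This probability is therefore at least $c\eta^\beta/h$. It is also at most $\epsilon$, which gives the stated range.

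For (ii), the event forces $X\ge0$. The case $X>\sqrt{2\beta h}$ has probability at most $\eta^\beta$. Otherwise $\bar\Phi(X)\ge ce^{-X^2/2}/\sqrt h$, while $\bar\Phi(X')\le e^{-(X'_+)^2/2}$. The event then implies

$$Q(X,X')\ge Q(X,X'_+)\ge\tfrac\beta2\big(X^2-(X'_+)^2\big)\ge\beta\big(h-\tfrac12\log h-C\big).$$

The variable $Q(X,X')$ is exponential with mean one, which proves (ii). □

## B PROOFS OF THE UPPER BOUNDS

Put $L=\log T$. Write $\Pi[\cdot]$ for posterior expectation and $\mathbb E_t$ for expectation given the history and current reference. Given these, the query is independent of $\theta^\star$. We suppress round indices where possible.

### B.1 Reduction to rare improvements

Let $q_a$ be the conditional probability of querying $a$. Let $o$ maximize $q_a$, so $q_o\ge1/K$. Define

$$f_a=\sigma(g_\theta(a)),\qquad G=g_\theta(o),\qquad\delta_b=\max_a r_\theta(a)-r_\theta(b).$$

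Then $V=G+\delta_o$. The amount by which the winning score exceeds the score of $o$ is

$$Y=\max_iV(\theta_i)-\max_iG(\theta_i)\in[0,1].$$

Let $\mathcal X=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Consider the $O(L)$ events $\{r_\theta(a)-r_\theta(b)\ge x\}$ and $\{\delta_b\ge x\}$, with $x\in\mathcal X\cup\{0\}$. They do not depend on the round. Call such an event *live* if its posterior probability is at least $1/T$, and put

$$J=\frac1T+\sum_{E\text{ live}}\sum_aq_a\big(\Pi[f_a\mid E]-\Pi[f_a]\big)^2.$$

Finally, let $S_x=\{\delta_o\ge x\}$ and $p_x=\Pi(S_x)$.

**Lemma B.1 (Information and selection).** *For every prior and coupling,*

$$\mathbb E\sum_tJ_t\lesssim L^2,\qquad\mathbb E_tY^2\lesssim J,\qquad\mathbb E_t\delta_{y_t}(\theta^\star)\lesssim\sqrt J+\sum_{x\in\mathcal X}xp_x.$$

*Proof.* Fix one of the events $E$, with posterior probability $p>0$. Querying $a$ multiplies $p$ by $1+\zeta\in[1/e,e]$, where $\zeta$ has mean zero and second moment at least $4(\Pi[f_a\mid E]-\Pi[f_a])^2$. Apply $\log(1+v)\le v-v^2/6$, valid for $-1<v\le2$, with $v=\zeta p/(p+1/T)$. The expected change of $\log(p+1/T)$ is nonpositive. When $E$ is live, it is at most $-1/6$ times the contribution of $E$ to $J$. This potential has range $\log(T+1)$. Summing over events proves the first bound.

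Put $w_a=24\sqrt{NJ/q_a}$. We claim that

$$\Pi\big(r_\theta(a)-r_\theta(b)>w_a+w_b\big)\le1/T.\tag{2}$$

We may assume $w_a+w_b<1$, which gives $q_b>N/T$. A selected response is optimal for some draw, so $E'=\{r_\theta(b)\ge r_\theta(a)\}$ is live. If $E=\{r_\theta(a)-r_\theta(b)\ge x\}$ is also live, then

$$x/6\le\Pi[f_a-f_b\mid E]-\Pi[f_a-f_b\mid E']\le2\sqrt{J/q_a}+2\sqrt{J/q_b}.$$

Hence $x\le(w_a+w_b)/2$. A grid point in $((w_a+w_b)/2,w_a+w_b]$ therefore defines an event that is not live, proving (2).

For a winning draw $i$, we have $Y\le r_{\theta_i}(y_t)-r_{\theta_i}(o)$. By (2) and a union bound, $Y\le2w_{y_t}$ except with probability $NK/T$. Since $q_aw_a^2\lesssim J$, the second bound follows.

By (2), the expected round regret is

$$\Pi[\delta_o]+\sum_bq_b\Pi[r_\theta(o)-r_\theta(b)]\le\Pi[\delta_o]+C\sqrt J.$$

Finally, $\Pi[\delta_o]\le1/T+2\sum_{x\in\mathcal X}xp_x$. □

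Let $I$ be a shortest closed interval with $\Pi(G\notin I)\le T^{-2}$, and let $s$ be its length. Call $(t,x)$ *critical* if $p_x\ge1/T$ and $x<2s$.

If $x\ge2s$, then $Y\ge x/2$ whenever $\theta_1\in S_x$ and every $G(\theta_i)$ lies in $I$. Lemma B.1 gives $x^2p_x\lesssim J$. Thus every noncritical pair satisfies $xp_x\lesssim\sqrt J$.

For critical pairs, we will prove a bound of the form

$$xp_x\lesssim\sqrt{J'}+(J')^{1-\nu}s^{2\nu-1},\qquad\mathbb E\sum_tJ'_{t,x}=\widetilde O(1),\tag{3}$$

with $\nu\in[1/2,1]$. The case $\nu=1$ is automatic. Given (3), Lemma B.1 and Hölder's inequality with weights $1-\nu$, $\nu-1/2$ and $1/2$ yield

$$\mathbb ER_T=\widetilde O\Big(\sqrt T\,\Big(1+\mathbb E\sum_ts_t^2\Big)^{\nu-1/2}\Big).\tag{4}$$

### B.2 Arbitrary priors

*Proof of the upper bounds in Theorem 3.3.* If all draws lie in $S_x$, then $Y\ge x$. For $N=2$ and $\rho\ge0$, the seeds are independent and identically distributed given a shared Gaussian component. By Jensen's inequality, both draws lie in $S_x$ with probability at least $p_x^2$. Hence $xp_x\lesssim\sqrt J$, proving the theorem's last assertion.

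Now let $\rho\le0$. We prove (3) with $\nu=\gamma$ and $J'=J$, and may assume $\lambda>0$. Write $p=p_x$. Fact (F2) gives

$$x^2p^{N/\lambda}\lesssim J.\tag{5}$$

Let $F$ be $\sigma$ applied to the projection of $G$ onto $I$. Since $S_x$ is live,

$$\big|\Pi[F\mid S_x]-\Pi[F]\big|\le\sqrt{KJ}+2/T.$$

If the right side exceeds $x/16$, then $xp\lesssim\sqrt J$. Otherwise $\Pi[F+x/8\mid S_x]-\Pi[F]\ge x/16$. Both variables take values in an interval of length $s/4+x/8\le s/2$. Integrating their tails gives a threshold $z$ with

$$\Pi(F+x/8>z\mid S_x)+\Pi(F\le z)\ge1+u,\qquad u=x/(8s).$$

Each of these two probabilities, and also their product, is at least $u$.

By (F2), with probability at least $(pu^{N-1})^{1/\lambda}$, the first draw lies in $S_x\cap\{F+x/8>z\}$ and all others lie in $\{F\le z\}$. If every $G(\theta_i)$ also lies in $I$, then $G(\theta_i)\le G(\theta_1)+3x/4$ for all $i$. In that case $Y\ge x/4$. Combining this with (5) and Lemma B.1,

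$$J\gtrsim s^2u^2\big(p\max\{p,u\}^{N-1}\big)^{1/\lambda}\ge s^2(pu)^{1+N/(2\lambda)}.$$

The last step uses $N/\lambda\ge2$ when $p\ge u$, and $N\ge2$ when $p<u$. Therefore $xp=8sup\lesssim J^{1-\gamma}s^{2\gamma-1}$.

It remains to bound the widths. Let $n_t(a)$ count earlier queries of $a$ against the current reference. Apply Hoeffding's inequality with a union bound over responses, references and counts. It gives a history-measurable interval of length $C\sqrt{L/(1+n_t(o))}$ that contains $g_{\theta^\star}(o)$ with probability at least $1-T^{-3}$. By Markov's inequality, its posterior mass is at least $1-T^{-2}$ except with probability $1/T$. Since $q_o\ge1/K$,

$$\mathbb E\sum_ts_t^2\lesssim1+L\,\mathbb E\sum_t\frac1{1+n_t(y_t)}\lesssim ML^2.$$

Substitution in (4) completes the proof. □

### B.3 What labels reveal under log-concavity

Lemma B.1 limits how long an event can shift the mean of a label. The next lemma limits how long it can suppress a Lipschitz feature of the queried gap.

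**Lemma B.2 (Conditional tail information).** *Assume a log-concave prior. Fix a Borel set $S$ and put $p_t=\Pi_{t-1}(S)$. Before each label, choose a 1-Lipschitz function $\varphi_t:\mathbb R\to[0,1]$ using the history, reference and query. Put $\phi_t(\theta)=\varphi_t(g_\theta(y_t))^2$. Suppose that whenever $\varphi_t\not\equiv0$,*

$$p_t\ge1/T,\qquad\Pi_{t-1}[\phi_t\mid S]\le\Pi_{t-1}[\phi_t]/100.$$

*Then $\mathbb E\sum_t\Pi_{t-1}[\phi_t]\lesssim L^2$.*

*Proof.* Fix a dyadic level $p_*\ge1/(2T)$, and set $\varphi_t$ to zero unless $p_*\le p_t<2p_*$. It suffices to prove an $O(L)$ bound for each level. Call a round *active* if $\varphi_t\not\equiv0$.

The function $\Psi_t=(\sum_{i\le t}\phi_i)^{1/2}$ is 1-Lipschitz in the vector of the first $t$ queried gaps. For a fixed history, this vector is a linear image of $\theta$, so its prior law is log-concave. The negative log-likelihood is $1/6$-strongly convex in this vector. Thus (F3) applies under $\Pi_t$. With $\Lambda=36\log(2T)$, a union bound gives

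$$\big|\Psi_t(\theta^\star)-\Pi_t[\Psi_t]\big|\le\sqrt\Lambda\quad\text{for all }t\le T,\tag{6}$$

except with probability $1/(4T^2)$.

Let $F=\Psi_T(\theta^\star)^2$. Let $\widehat F_t$ be the largest value of $\Pi_i[\Psi_i]^2$ over active rounds $i\le t$, or zero if there are none. Both $F$ and $\widehat F_T$ are at most $T$ and vanish if no round is active. On (6), their square roots differ by at most $\sqrt\Lambda$.

The process $\widehat F_t$ is determined by the observations and increases only in active rounds. In those rounds $p_{t+1}\ge p_t/e\ge p_*/3$. Writing $\mathbf 1_S=\mathbf 1\{\theta^\star\in S\}$,

$$\mathbb E[\widehat F_T\mathbf 1_S]=\sum_t\mathbb E[(\widehat F_t-\widehat F_{t-1})p_{t+1}]\ge\frac{p_*}3\mathbb E\widehat F_T.$$

On the other hand, the hypothesis gives

$$\mathbb E[F\mathbf 1_S]=\sum_t\mathbb E\big[p_t\Pi_{t-1}[\phi_t\mid S]\big]\le\frac{p_*}{50}\mathbb EF.$$

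Conditioning at the first active round shows that $\Pr(\theta^\star\in S,\text{ some round is active})\le2p_*$. Hence (6) implies

$$\mathbb E[\widehat F_T\mathbf 1_S]\le p_*\big(\mathbb EF/25+4\Lambda+1\big).$$

Combining these estimates,

$$\mathbb EF\le2\mathbb E\widehat F_T+2\Lambda+1\le\tfrac6{25}\mathbb EF+26\Lambda+7.$$

Thus $\mathbb E\sum_t\Pi_{t-1}[\phi_t]=\mathbb EF=O(L)$. □

For each critical pair, we will choose a threshold $z$ before sampling. Put $\epsilon=\Pi(G\ge z)$. Call the pair *masked* if

$$\Pi(G\ge z-x/2\mid S_x)<\epsilon/100.$$

Set $H_{t,x}=x^2\epsilon$ for masked pairs, and $H_{t,x}=0$ otherwise.

For a masked pair, $\varphi(g)=\min\{(g-z+x/2)_+,x/2\}$ satisfies

$$\Pi[\varphi(G)^2]\ge x^2\epsilon/4,\qquad\Pi[\varphi(G)^2\mid S_x]\le x^2\epsilon/400.$$

For each $b$, apply Lemma B.2 to $\{\delta_b\ge x\}$, using this function on masked rounds with $o=y_t=b$ and zero otherwise. Since $q_o\ge1/K$,

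$$\mathbb E\sum_tH_{t,x}\lesssim L^2.\tag{7}$$

For an unmasked critical pair, the set $A=S_x\cap\{G\ge z-x/2\}$ satisfies

$$\Pi(A)\ge p_x\epsilon/100,\qquad\{\theta_1\in A,\ G(\theta_2)\le z\}\subseteq\{Y\ge x/2\}.\tag{8}$$

*Proof of the upper bound in Theorem 3.1.* The posterior is log-concave, so (F4) gives $s^2\lesssim L^2\mathrm{Var}_\Pi(G)$. Using $q_o\ge1/K$ and (F4) again, $\mathbb E\sum_ts_t^2=\widetilde O(d)$. The case $\rho=-1$ is now (4) with $\nu=1$. Appendix B.2 covers $\rho\ge0$.

Let $-1<\rho<0$. For a critical pair, $s>0$, so the linear function $G$ has an atomless law. Take $\eta=p_x/100$ in Lemma A.1(i), and choose $z$ to give the prescribed $\epsilon$. If the pair is masked, $x^2p_x^\beta\lesssim LH_{t,x}$. Otherwise (8) and Lemmas A.1(i) and B.1 give $x^2p_x^\beta\lesssim LJ$.

Put $\nu=1-1/\max\{2,\beta\}$ and $J'=L(J+H_{t,x})$. In both cases,

$$xp_x\lesssim(J')^{1-\nu}x^{2\nu-1}\lesssim(J')^{1-\nu}s^{2\nu-1}.$$

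By (7), this proves (3). Since $\nu-1/2=\alpha(\rho)$, equation (4) finishes the proof. □

*Proof of Proposition 3.2.* Choose $z$ to be the median of $V$ given by its quantile function. One draw has $V\ge z$ and the other has $V\le z$. If $o$ is selected, some draw has $G\ge z$. Hence $\epsilon\ge1/(2K)$, and masked pairs satisfy $x^2\lesssim H_{t,x}$.

For an unmasked pair, $\theta_1\in A$ forces $V(\theta_1)>z$, so $G(\theta_2)\le V(\theta_2)\le z$. Equation (8) gives $x^2p_x\lesssim J$. Thus (3) holds with $\nu=1/2$ and $J'=J+H_{t,x}$. □

## C PROOFS OF THE LOWER BOUNDS

All instances have two responses, with rewards $1/2$ and $1/2+D$.

We first recall the usual square-root bound. Fix the reference reward at $1/2$, and take $D$ uniform on $[-1/(2\sqrt T),1/(2\sqrt T)]$. The transcript laws under $D$ and $-D$ have KL divergence at most $1/8$, hence total variation at most $1/4$. Their average regret is at least $3T|D|/8$, so every learner has $\mathbb ER_T\ge c\sqrt T$. This covers $\alpha(\rho)=0$ and bounded $d$ or $M$. Below, $M\le T$ is sufficiently large.

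### C.1 A block construction

Put $n=\lceil T/M\rceil$, $\ell=\log M$ and $w=1/(8\sqrt{n\ell})$. Let

$$\theta=(D,Z_1,\dots,Z_M)\in\Theta=[-w,w]^{M+1}.$$

Reference $j$ has reward $1/2-Z_j$ and is used in the $j$th block of $n$ rounds. The two gaps in that block are $Z_j$ and $Z_j+D$. The conditions of Section 2.1 hold.

Let $E=\{D>0\}$, and let $\bar\Pi$ be the posterior at the start of the current block. Call a round *stable* if the likelihood of the block's earlier labels varies by a factor of at most two over $\Theta$. In a stable round, $\bar\Pi/2\le\Pi\le2\bar\Pi$.

**Lemma C.1 (Persistent suppression).** *Suppose $\Pr(E)=u\le1/160$ and $\Pr(D\ge\Delta/2\mid E)\ge1/3$. Let $\bar q\in[1/M,1/60]$ satisfy $\bar qD^2\le w^2/M$ almost surely. Assume:*

*(a) In every stable round with $\bar\Pi(E)\le40u$, response 2 is selected with probability at most $\bar q$.*

*(b) If response 1 is always queried, the label-sequence laws given $E$ and $E^c$ are within total variation $1/20$.*

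*Then $\mathbb ER_T\ge Tu\Delta/20$.*

*Proof.* Up to a constant, the current block's log-likelihood is

$$Z_jW+DW'-\sum_i\log\cosh(g_\theta(y_i)/2),$$

where $W=\sum_i(b_i-1/2)$ and $W'=\sum_i(b_i-1/2)\mathbf 1\{y_i=2\}$. Under any true parameter, Azuma–Hoeffding gives $|W|,|W'|\le nw/2+\sqrt{n\ell}$, except with probability $4M^{-2}$. The oscillation over $\Theta$ is then at most $4w\sqrt{n\ell}+5nw^2/2<\log2$. Each round is therefore unstable with probability at most $4M^{-2}\le\bar q$.

Let $\tau$ be the first block start with $\bar\Pi(E)>40u$, or infinity if there is none. The martingale maximal inequality gives $\Pr(\tau<\infty)\le1/40$. Thus $\Pr(\tau<\infty\mid E^c)\le1/20$. By (a), under every true parameter, the expected number of queries of response 2 before $\tau$ is at most $2T\bar q$.

Now run the same learner on auxiliary labels with mean $\sigma(Z_j)$, regardless of its queries. For almost every parameter, the KL divergence from the real stopped transcript to the auxiliary one is at most

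$$2T\bar qD^2/8\le nw^2/4\le1/256.$$

Their total variation is below $1/20$. By (b), the auxiliary transcripts given $E$ and $E^c$ are also within $1/20$. The triangle inequality yields $\Pr(\tau<\infty\mid E)\le1/5$. Counting queries of response 1 when $D\ge\Delta/2$ and $\tau=\infty$,

$$\mathbb ER_T\ge\frac{Tu\Delta}2\Big(\frac13-\frac15-2\bar q\Big)\ge\frac{Tu\Delta}{20}.\qquad\square$$

### C.2 A product log-concave prior

*Proof of the lower bound in Theorem 3.1.* Let $\rho<-\sqrt3/2$ and $M=d-1$. Put

$$\Delta=w/(2\ell),\qquad u=c_1M^{-\sqrt{1-\rho^2}}/\sqrt\ell,\qquad\bar q=1/M,$$

where $c_1>0$ is a small constant. For large $M$, we have $u\ge1/M$.

Make all coordinates independent. Give $Z_j/\Delta$ density proportional to $e^{-x}$ on $[0,2\ell]$. Give $D/\Delta$ density proportional to $e^{-x}$ on $[-a,1]$, with $a$ chosen so that $\Pr(E)=u$. Then $a\le\log(1+1/u)\le2\ell$, so the prior is supported in $\Theta$. It is log-concave, and $\Pr(D\ge\Delta/2\mid E)>1/3$. Condition (b) holds by independence.

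Consider a stable round with $\bar\Pi(E)\le40u$. Under $\bar\Pi$, the coordinate $Z_j$ has its prior law and is independent of $D$. For every $v$,

$$\Pr(Z_j>v-\Delta)\le e\big(\Pr(Z_j>v)+M^{-2}\big).$$

We have $V\le Z_j+\Delta$ on $E$ and $V=Z_j$ on $E^c$. Stability therefore gives

$$\Pi(E,V>v)\le900u\,\Pi(E^c,V>v)+2M^{-2}.\tag{9}$$

Define the sampler at every history through the rank

$$U(\theta)=\begin{cases}\Pi(E,\ V>V(\theta)),&\theta\in E,\\1-\Pi(E^c,\ V>V(\theta)),&\theta\notin E.\end{cases}$$

Since $V$ is atomless, $U$ is uniform under $\Pi$. Set $U$ equal to $\bar\Phi$ of the first seed coordinate, and draw $\theta$ given $U$ from the other coordinates. This sampler is exact.

Almost surely, response 2 is selected only if a draw in $E$ has the larger value of $V$, with ties allowed. Suppose this is the first draw. Then

$$U_1\le900u(1-U_2)+2M^{-2}.$$

If $\theta_2\notin E$, this follows from (9) at $v=V(\theta_2)$. If $\theta_2\in E$, use (9) at $v=-\infty$, together with $U_1\le\Pi(E)$ and $1-U_2\ge\Pi(E^c)$. By symmetry,

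$$q_2\le8M^{-2}+2\Pr\big(U_1\le1800u(1-U_2)\big).$$

For $\rho=-1$, we have $1-U_2=U_1$, so the last probability is zero. Otherwise Lemma A.1(ii) bounds it by $C(1800c_1)^\beta/M$. Condition (a) follows for small $c_1$ and large $M$. Since $Tw\ge c\sqrt{MT/\ell}$, Lemma C.1 gives

$$\mathbb ER_T\ge c\,M^{1/2-\sqrt{1-\rho^2}}\sqrt T/\ell^2.\qquad\square$$

### C.3 References with matching moments

*Proof of the lower bound in Theorem 3.3.* Put

$$z_0=\sqrt{(1-\gamma)\ell},\qquad u=\bar\Phi(z_0)/82,\qquad\bar q=M^{-\gamma},$$

$$k=\lceil\log_2(20M)\rceil,\qquad a=\tanh(w/2),\qquad x_*=ua/(2k^2).$$

Let $x_0,\dots,x_k$ be the extremal points of the Chebyshev polynomial $\mathsf T_k$, mapped affinely to $[-a,0]$. Lagrange interpolation gives weights $c_i$ such that $P(x_*)=\sum_ic_iP(x_i)$ for every polynomial of degree at most $k$. These weights sum to one and alternate in sign. Consequently

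$$\sum_i|c_i|=\mathsf T_k(1+u/k^2)\le\cosh\sqrt{2u}\le e^u\le1+2u.$$

Their total negative mass $m=\sum_ic_i^-$ is therefore at most $u$. The probability laws

$$Q_0=\frac{\delta_{x_*}+\sum_ic_i^-\delta_{x_i}}{1+m},\qquad Q_1=\frac{\sum_ic_i^+\delta_{x_i}}{1+m}$$

have the same first $k$ moments. Here $\delta_x$ denotes a point mass. The law $Q_0$ puts mass at least $1-u$ at $x_*$, while $Q_1$ is supported on $[-a,0]$.

Let $\Delta=\operatorname{artanh}x_*$, so $uw/(6k^2)\le\Delta\le uw/2$. Set $D=\Delta$ with probability $u$, and $D=-\Delta$ otherwise. Given $D$, draw the variables $\tanh(Z_j/2)$ independently, from $Q_1$ on $E$ and from $Q_0$ on $E^c$. Since $u^2\le M^{\gamma-1}$, we have $\bar qD^2\le w^2/M$.

To verify (b), encode a block's labels as signs $\varepsilon_i$. Given $x=\tanh(Z_j/2)$, their density relative to fair signs is $\prod_i(1+x\varepsilon_i)$. By orthogonality and moment matching, the squared $L^2$ distance between the two mixtures is at most

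$$4\sum_{i>k}\binom ni a^{2i}\le4\sum_{i>k}(na^2)^i\le4^{-k},$$

because $na^2\le1/256$. Summing total variation over blocks gives at most $M2^{-k}\le1/20$.

To verify (a), note that every draw scores response 2 at most $\Delta$. A draw with $Z_j=2\Delta$ scores response 1 at $2\Delta$, the largest possible value of $V$. Response 2 can therefore be selected only if every draw has $V<2\Delta$. In a stable round with $\bar\Pi(E)\le40u$,

$$\Pi(V<2\Delta)\le2(40u+u)=\bar\Phi(z_0).$$

Under the quantile sampler, all $N$ first seed coordinates must then be at most $-z_0$. Their sum has variance $N\lambda$. For $\lambda>0$, this gives

$$q_2\le\exp\big(-Nz_0^2/(2\lambda)\big)=M^{-\gamma}.$$

For $\lambda=0$, the coordinates sum to zero and the event has probability zero.

Finally, $u\ge cM^{-(1-\gamma)/2}/\sqrt\ell$. Lemma C.1 yields

$$\mathbb ER_T\ge\frac{Tu^2w}{120k^2}\ge c\,M^{\gamma-1/2}\sqrt T/\ell^{7/2}.\qquad\square$$
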